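# Relative Error Sinkhorn Divergences: a Johnson–Lindenstrauss Lemma for Positive Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Replacing a Gibbs kernel by an inner product of $r$ positive features makes each Sinkhorn iteration linear in the number of points. The known guarantees for this replacement are additive, so they become vacuous when the two measures are close. We ask whether positive features can preserve the Sinkhorn divergence up to a factor $1\pm\delta$, however small it is. For the costs $|x-y|^p$, $0<p\le 2$, on a compact subset of $\mathbb R^d$ containing a segment, this is possible exactly when $p<2$. In that range $r_0+C\delta^{-2}\log N$ random features preserve all divergences among $N$ measures. Here $C$ is absolute, $r_0$ depends only on the domain, the exponent and the regularization, and the term $\delta^{-2}\log N$ is optimal. For the squared Euclidean cost, no data-independent random kernel of bounded rank achieves any constant factor. Even kernels chosen with knowledge of the $N$ measures can need a rank polynomial in $N$.

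## 1 Introduction

Sinkhorn divergences [9, 10, 11] compare probability measures through three entropic optimal transport (OT) problems, each solved by repeated products with a Gibbs kernel. Scetbon and Cuturi [21] proposed kernels $\langle\varphi(x),\varphi(y)\rangle$ with $\varphi$ valued in the positive orthant of $\mathbb R^r$. The iterations are then always well defined and cost $O(nr)$ on $n$ points. The divergence, however, is a difference of OT costs, and it is often used where these nearly cancel: late in the training of a generative model, or in a search for nearest neighbours. In such cases one would like an error proportional to the divergence itself.

**Additive error: approximating the kernel.** The analysis in [21, Theorem 3.1] controls each entry of the kernel, and obtains an additive error $\delta$ on the OT cost with a number of features proportional to $\delta^{-2}$. For the squared Euclidean cost in fixed dimension, the Nyström method of [2] needs a rank only polylogarithmic in $1/\delta$. Either bound gives a relative error only if the rank grows as the divergence shrinks. The coresets of [15] compress the measure instead of the kernel, and also control an additive error.

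**Relative error: approximating the divergence.** The model for a scale-free guarantee is the Johnson–Lindenstrauss (JL) lemma [13]. Analogues exist for some $f$-divergences [1] and for kernel distances. Fourier features preserve distances between points for analytic kernels [6, 7], but not for Laplacian kernels [7]. For the Gaussian maximum mean discrepancy (MMD), [20] gives efficient sketches with almost relative error. If only the number of features matters, every MMD has a JL lemma, since it is a Hilbert norm of $\mu-\nu$. This argument does not apply to Sinkhorn divergences, because the optimal scalings depend on the sketch, and we know of no earlier JL lemma for them.

**Our contributions.** *(i)* For the costs $|x-y|^p$ with $p<2$, including the Euclidean distance, we construct positive features that satisfy a JL lemma for the Sinkhorn divergence. Their number is optimal up to an absolute factor and an additive constant. *(ii)* We show that no such lemma exists for $p=2$, even with signed features. Thus the cost in this family that is easiest to approximate additively is the only one for which relative error is impossible.

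**Notations.** Throughout, $\mathcal X\subset\mathbb R^d$ is compact, $\varepsilon>0$, $0<p\le2$ and $k(x,y)=\exp(-|x-y|^p/\varepsilon)$. Measures on $\mathcal X$ are finitely supported, with no bound on the size of the support. For a kernel $g$ and signed measures $\xi,\xi'$, we write $g\xi=\int g(\cdot,y)\,d\xi(y)$ and $\langle\xi,\xi'\rangle_g=\iint g\,d\xi\,d\xi'$. If $g$ is positive semidefinite (PSD), $\|\xi\|_g$ is the associated seminorm. We write $g\preceq g'$ if $g'-g$ is PSD. Powers of kernels are entrywise, and $\|\cdot\|_{(q)}$ is the $L^q$ norm of a random variable. The letter $C$ denotes absolute constants, and $B$ denotes constants depending only on $(\mathcal X,\varepsilon,p)$. Both may change from line to line.

## 2 Regularized Transport with a Positive Kernel

**Sinkhorn divergence.** Let $g$ be a symmetric kernel with strictly positive values. For probability measures $P,Q$, set
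$$w_g(P,Q)=\min_{\pi}\ \mathrm{KL}(\pi\,\|\,P\otimes Q)-\int\log g\,d\pi ,$$
where $\pi$ ranges over their couplings. Define
$$S_g(\mu,\nu)=w_g(\mu,\nu)-\tfrac12w_g(\mu,\mu)-\tfrac12w_g(\nu,\nu).$$
Then $\varepsilon S_g$ is the Sinkhorn divergence $\overline W_{\varepsilon,c}$ of [21] for the cost $c=-\varepsilon\log g$. It does not change when $g(x,y)$ is multiplied by $f(x)f(y)$ with $f>0$. We call $g$ *normalized* if $g(x,x)=1$ for all $x$, in which case $S_g(\delta_x,\delta_y)=-\log g(x,y)$.

**Dual formulation.** One has
$$w_g(P,Q)=\max_{a,b>0}\ \int\log a\,dP+\int\log b\,dQ+1-\langle aP,bQ\rangle_g. \tag{1}$$
The maximum is attained by the *scalings*, which solve
$$a\cdot g(bQ)=1,\qquad b\cdot g(aP)=1. \tag{2}$$
These equations define $a$ and $b$ on the whole space, uniquely up to $(a,b)\mapsto(ta,b/t)$. When $P=Q$ one can take $a=b$.

## 3 Relative Error with Positive Features

### 3.1 Achieving relative error for subquadratic costs

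Our main result is the following. Its proof is in Appendix B.

**Theorem 3.1.** *Let $0<p<2$. There is $r_0=r_0(\mathcal X,\varepsilon,p)$ such that, for all $\delta,\tau\in(0,1/2]$, there is a random continuous map $\varphi:\mathcal X\to(0,\infty)^r$ with*
$$r\le r_0+C\,\delta^{-2}\log(1/\tau)$$
*whose kernel $g(x,y)=\langle\varphi(x),\varphi(y)\rangle$ has the following property. For every pair of probability measures $\mu,\nu$, with probability at least $1-\tau$,*
$$(1-\delta)\,S_k(\mu,\nu)\le S_g(\mu,\nu)\le(1+\delta)\,S_k(\mu,\nu). \tag{3}$$

By a union bound, $r_0+C\delta^{-2}\log N$ features preserve all pairwise divergences of any $N\ge2$ measures, with probability at least $1-1/N$. The bound does not involve the supports, the weights or the size of the divergences.

**The features.** By Bernstein's theorem on completely monotone functions, $k(x,y)=\mathbb E\,e^{-u_0|x-y|^2}$ for a positive random variable $u_0$. Let $\rho$ be the law of $u=(u_0,u_1)$, where $u_1\sim\mathcal N(0,I_d)$ is independent of $u_0$. The positive features of the Gaussian kernel [21, 8] give
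$$k(x,y)=\int\phi(x,u)\phi(y,u)\,d\rho(u),\qquad \phi(x,u)=\exp\big(\sqrt{2u_0}\,\langle u_1,x\rangle-2u_0|x|^2\big).$$
We average these features over a finite partition $U_1,\dots,U_m$ into sets of positive measure:
$$v_l(x)=\rho(U_l)^{-1/2}\int_{U_l}\phi(x,u)\,d\rho(u),\qquad T=k-\sum_{l=1}^m v_l\otimes v_l .$$
The remainder $T$ is the Gram kernel of $\phi(x,\cdot)$ minus its conditional expectation given the partition, so $0\preceq T\preceq k$. Let $Z_1,\dots,Z_L$ be independent centered Gaussian processes with covariance $T$, and set
$$\hat k=\sum_{l=1}^m v_l\otimes v_l+\frac1L\sum_{i=1}^L Z_i\otimes Z_i. \tag{4}$$
Keeping a low-rank part exactly and sketching the rest is a familiar way to reduce variance; see for instance [19]. Here it also restores positivity, although the $Z_i$ change sign. Put $\lambda=\int\min_{x\in\mathcal X}\phi(x,u)\,d\rho(u)\in(0,1]$. The next statement is proved in Appendix B.1.

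**Proposition 3.1.** *For every $0<\eta<\lambda/3$ there is a partition for which the $Z_i$ are continuous and $\mathbb E\|Z_i\|_\infty^2\le\eta^2$. The event*
$$\Omega_0=\Big\{\tfrac1L\textstyle\sum_i\|Z_i\|_\infty^2\le9\eta^2\Big\}$$
*then has probability at least $1-e^{-2L}$. On $\Omega_0$, $\hat k$ is the kernel of a continuous map $\mathcal X\to(0,\infty)^{2(m+L)}$.*

**Remark 1 (Role of the exponent).** The scalings of $\hat k$ are reciprocals of combinations of the $v_l$ and $Z_i$. Expanding them produces products of arbitrarily many features, integrated against $\nu-\mu$. These integrals must all be bounded by a multiple of $\|\nu-\mu\|_k$. This is possible because $k^j\preceq Bj\,k$ for $j\ge1$ when $p<2$.

### 3.2 Optimality of the number of features

Our lower bounds use measures close to a Dirac mass. The following expansion is a boundary case of the Hessian formula of [18]. It is proved in Appendix A.2.

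**Proposition 3.2.** *Let $X$ be finite and $y\in X$. Let $\alpha,\alpha'$ be probability measures on $X$ and $\sigma=\alpha'-\alpha$. For a PSD kernel $g>0$,*
$$\lim_{t\downarrow0}\ \frac2{t^2}\,S_g\big((1-t)\delta_y+t\alpha,\ (1-t)\delta_y+t\alpha'\big)=\Gamma_g^y(\sigma):=g(y,y)\,\Big\|\frac{\sigma}{g(\cdot,y)}\Big\|_g^2 .$$
*The convergence is uniform over kernels with values in a fixed interval $[1/\Lambda,\Lambda]$.*

The quadratic form $\Gamma_g^y$ has rank at most that of $g$, whereas $\Gamma_k^y$ is positive definite. A single base point $y$ therefore transfers the Euclidean lower bounds to our setting (Appendix A.3).

**Proposition 3.3.** *Let $\mathcal X$ be infinite, and let $\delta,\tau$ be below an absolute constant.*

*(i) A random feature map satisfying the conclusion of Theorem 3.1 has $r\ge C^{-1}\delta^{-2}\log(1/\tau)$.*

*(ii) If $\delta>N^{-0.49}$, there are $2N+1$ measures such that every feature map satisfying (3) for all their pairs has $r\ge C^{-1}\delta^{-2}\log N$.*

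**Remark 2 (Other schemes).** By (i), no deterministic finite map satisfies (3) for all pairs. Sampling the $\phi(\cdot,u_i)$ independently, as in [21], also fails on a segment when $p<2$. Those features are smooth, so $S_g(\delta_x,\delta_y)=O(|x-y|^2)$, while $S_k(\delta_x,\delta_y)=|x-y|^p/\varepsilon$. The same obstruction appears for Fourier features in [7].

### 3.3 The squared Euclidean cost

Call a kernel *$r$-admissible* if it is PSD, has strictly positive values and has rank at most $r$. Its features may be signed or discontinuous. We say that it has *distortion $D$* on $(\mu,\nu)$ if
$$S_k(\mu,\nu)/D\le S_g(\mu,\nu)\le D\,S_k(\mu,\nu).$$

**Theorem 3.2.** *Let $p=2$, suppose that $\mathcal X$ contains a segment, and let $r\ge1$ and $D\ge1$ be arbitrary.*

*(i) There is a family of at most $BD^6r^{43}$ measures such that no $r$-admissible kernel has distortion $D$ on all its pairs.*

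*(ii) For every random $r$-admissible kernel there is a pair $(\mu,\nu)$ on which it has distortion $D$ with probability less than $2/3$.*

At constant distortion, $N$ measures can therefore require $N^{\Omega(1)}$ features when $p=2$, against $O(\log N)$ when $p<2$. The proof, in Appendix C, uses many base points in Proposition 3.2. It shows that the ratios $g(\cdot,y')/g(\cdot,y)$ extend to holomorphic functions without zeros on a large disc. Such functions resemble exponentials, and distinct exponentials are linearly independent. The argument is an elementary quantitative relative of Borel's theorem [5].

**Discussion.** The results concern the number of features, which determines the memory and the cost of each Sinkhorn iteration. The features can be drawn once and reused for all measures on a ground set. Drawing them on $n$ points by Cholesky factorization takes cubic time, and we do not give a faster sampler. We have not estimated $r_0$ or optimized the exponent $43$.

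When $\mathcal X$ contains a segment, $r_0$ must tend to infinity as $p\uparrow2$. Indeed, take the family of Theorem 3.2(i) with $D=4$. For $p$ near $2$, its divergences are within a factor $2$ of their values at $p=2$. Theorem 3.1 with $\delta=1/2$ then forces $r_0+C\log(Br^{43})>r$, where $B$ does not depend on $p$ and $r$ is arbitrary.

## References

[1] A. Abdullah, R. Kumar, A. McGregor, S. Vassilvitskii, S. Venkatasubramanian. Sketching, embedding, and dimensionality reduction for information spaces. arXiv:1503.05225.

[2] J. Altschuler, F. Bach, A. Rudi, J. Niles-Weed. Massively scalable Sinkhorn distances via the Nyström method. NeurIPS, 2019.

[3] H. Bahouri, J.-Y. Chemin, R. Danchin. *Fourier Analysis and Nonlinear Partial Differential Equations*. Springer, 2011.

[4] R. Blumenthal, R. Getoor. Some theorems on stable processes. *Trans. AMS* 95, 1960.

[5] É. Borel. Sur les zéros des fonctions entières. *Acta Math.* 20, 1897.

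[6] D. Chen, J. Phillips. Relative error embeddings of the Gaussian kernel distance. ALT, 2017.

[7] K. Cheng, S. Jiang, L. Wei, Z. Wei. On the relative error of random Fourier features for preserving kernel distance. ICLR, 2023.

[8] K. Choromanski et al. Rethinking attention with Performers. ICLR, 2021.

[9] M. Cuturi. Sinkhorn distances: lightspeed computation of optimal transport. NeurIPS, 2013.

[10] J. Feydy, T. Séjourné, F.-X. Vialard, S. Amari, A. Trouvé, G. Peyré. Interpolating between optimal transport and MMD using Sinkhorn divergences. AISTATS, 2019.

[11] A. Genevay, G. Peyré, M. Cuturi. Learning generative models with Sinkhorn divergences. AISTATS, 2018.

[12] T. S. Jayram, D. Woodruff. Optimal bounds for Johnson–Lindenstrauss transforms and streaming problems with subconstant error. *ACM Trans. Algorithms* 9, 2013.

[13] W. Johnson, J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.* 26, 1984.

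[14] D. Kane, R. Meka, J. Nelson. Almost optimal explicit Johnson–Lindenstrauss families. RANDOM, 2011.

[15] A. Kokot, A. Luedtke. Coreset selection for the Sinkhorn divergence and generic smooth divergences. arXiv:2504.20194.

[16] V. Koltchinskii, K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli* 23, 2017. Numbering as in arXiv:1405.2468.

[17] K. G. Larsen, J. Nelson. Optimality of the Johnson–Lindenstrauss lemma. FOCS, 2017.

[18] H. Lavenant, J. Luckhardt, G. Mordant, B. Schmitzer, L. Tamanini. The Riemannian geometry of Sinkhorn divergences. arXiv:2405.04987.

[19] R. Meyer, C. Musco, C. Musco, D. Woodruff. Hutch++: optimal stochastic trace estimation. SOSA, 2021.

[20] J. Phillips, W. M. Tai. The GaussianSketch for almost relative error kernel distance. arXiv:1811.04136.

[21] M. Scetbon, M. Cuturi. Linear time Sinkhorn divergences using positive features. arXiv:2006.07057.

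[22] T. Séjourné, J. Feydy, F.-X. Vialard, A. Trouvé, G. Peyré. Sinkhorn divergences for unbalanced optimal transport. arXiv:1910.12958.

# Supplementary materials

**Outline.** Appendix A writes the divergence as an average of quadratic forms and proves Propositions 3.2 and 3.3. Appendix B treats $p<2$, and Appendix C treats $p=2$.

## A Second-order expansion of the divergence

### A.1 Two lemmas on scalings

The first lemma is the classical contraction argument for Sinkhorn's map.

**Lemma 1.** *Let $g$ be symmetric with values in $[1/\Lambda,\Lambda]$. Suppose that positive functions $a',b'$ satisfy $|\log(a'\,g(b'Q))|\le\theta$ and $|\log(b'\,g(a'P))|\le\theta$ everywhere. Then the scalings can be chosen so that $|\log(a/a')|$ and $|\log(b/b')|$ are at most $3\Lambda^4\theta$.*

*Proof.* The derivative of $f\mapsto\log g(e^fQ)$ is a Markov kernel whose rows agree up to a factor $\Lambda^4$. This map is therefore $1$-Lipschitz for the sup norm, and it contracts the oscillation $\operatorname{osc}=\sup-\inf$ by the factor $1-\Lambda^{-4}$.

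With $f=\log(a/a')$ and $f'=\log(b/b')$, we get $\operatorname{osc}f\le(1-\Lambda^{-4})\operatorname{osc}f'+2\theta$, and the same with $f,f'$ exchanged. Both oscillations are thus at most $2\Lambda^4\theta$. Choose the scalings so that $f'$ vanishes at some point. Then $\|f'\|_\infty\le2\Lambda^4\theta$ and $\|f\|_\infty\le\|f'\|_\infty+\theta$. ∎

Taking $a'=b'=1$ shows that $\kappa(x,y)=a(x)g(x,y)b(y)$ is bounded above and below in terms of $\Lambda$. Let $K:L^2(Q)\to L^2(P)$ be the operator with kernel $\kappa-1$. It annihilates constants. On centered functions it agrees with the operator with kernel $\kappa-\inf\kappa$, which is nonnegative and has both marginals equal to $1-\inf\kappa$. Schur's test gives
$$\|K\|\le1-\inf\kappa. \tag{5}$$
For $\sigma$ of total mass zero, put $\psi=a\,g(b\sigma)$, $\psi'=b\,g(a\sigma)$ and $R=K^*(I-KK^*)^{-1}$. Define
$$\Gamma_g(P,Q;\sigma)=\langle a\sigma,b\sigma\rangle_g+\langle\psi',R\psi\rangle_{L^2(Q)} .$$
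For $P=Q$, the computation below is that of [18, Theorem 3.3].

**Lemma 2.** *With $\sigma=\nu-\mu$ and $\mu_s=\mu+s\sigma$,*
$$S_g(\mu,\nu)=\frac12\int_0^1\!\!\int_0^1\Gamma_g(\mu_s,\mu_t;\sigma)\,ds\,dt .$$

*Proof.* Work on the union of the two supports. The function $w(s,t)=w_g(\mu_s,\mu_t)$ is continuous on $[0,1]^2$ by Lemma 1. In the interior, suitably normalized scalings are smooth, by (5) and the implicit function theorem. The envelope theorem in (1) gives $\partial_sw=\int\log a\,d\sigma$.

Let $P=\mu_s$, $Q=\mu_t$, $f=\partial_t\log a$ and $f'=\partial_t\log b$. Differentiating (2) gives
$$f+\int\kappa(\cdot,y)f'(y)\,dQ(y)=-\psi,\qquad f'+\int\kappa(x,\cdot)f(x)\,dP(x)=0 .$$
Adding opposite constants to $f$ and $f'$ changes neither these equations nor $\int f\,d\sigma$, so we may assume $\int f\,dP=0$. Then $f'=-K^*f$ is centered and $f+Kf'=-\psi$. Hence $f'=R\psi$.

Integrating the first equation against $\sigma$ yields $-\partial_s\partial_tw=\Gamma_g(P,Q;\sigma)$. This is bounded on the square, and its integral is $2w(0,1)-w(0,0)-w(1,1)=2S_g(\mu,\nu)$. ∎

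### A.2 Proof of Proposition 3.2

The two measures differ by $t\sigma$. By Lemma 2, $2S_g/t^2$ is an average of $\Gamma_g(P,Q;\sigma)$ over measures $P,Q$ that give mass at least $1-t$ to $y$.

Apply Lemma 1 with $a'=b'=\sqrt{g(y,y)}/g(\cdot,y)$. It gives $a,b=a'+O(t)$, with constants depending only on $\Lambda$. The first term of $\Gamma_g(P,Q;\sigma)$ is therefore $\Gamma_g^y(\sigma)+O(t)$. The functions $\psi,\psi'$ and the operator $R$ are bounded, and $\psi(y)=\int d\sigma+O(t)=O(t)$. Hence $\|\psi\|_{L^2(P)}=O(\sqrt t)$, and the second term tends to zero uniformly. ∎

Every zero-mass $\sigma$ is a multiple of some $\alpha'-\alpha$. Fatou's lemma along a sequence $t\downarrow0$ thus gives the following consequence.

(F) *Suppose that a random PSD kernel $g>0$ satisfies $c_1S_k\le S_g\le c_2S_k$ on each pair of measures with probability at least $1-\tau$. Then, for each $y$ and each zero-mass $\sigma$, it satisfies $c_1\Gamma_k^y(\sigma)\le\Gamma_g^y(\sigma)\le c_2\Gamma_k^y(\sigma)$ with probability at least $1-\tau$.*

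### A.3 Proof of Proposition 3.3

Take $X\subset\mathcal X$ with $N+1$ points and fix $y\in X$. Since $k$ is strictly positive definite, $\Gamma_k^y$ turns the zero-mass measures on $X$ into a Euclidean space of dimension $N$. If $g$ has $r$ features, then $\Gamma_g^y(\sigma)=|A\sigma|^2$ for a linear map $A$ into $\mathbb R^r$.

(i) By [12, 14], a random linear map $\mathbb R^N\to\mathbb R^r$ that preserves each squared norm within $1\pm\delta$ with probability $1-\tau$ has $r\ge C^{-1}\min(N,\delta^{-2}\log(1/\tau))$. Apply (F) and let $N$ grow.

(ii) By [17], there are $N$ points $\sigma_i$ in this space such that every map into $\mathbb R^r$ preserving their squared distances within $1\pm2\delta$ has $r\ge C^{-1}\delta^{-2}\log N$. Rescale them so that $\alpha_i=\mathrm{unif}_X+\sigma_i$ is nonnegative. The family consists of the Dirac masses of $X$ and the measures $(1-t)\delta_y+t\alpha_i$.

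If a normalized $g$ satisfies (3) on the Dirac masses, then $k^2\le g\le1$ on $X$. By the uniformity in Proposition 3.2, we can fix $t$ independently of $g$ so that (3) on the family forces $A$ to preserve the squared distances within $1\pm2\delta$. ∎

## B Subquadratic costs

In this appendix $p<2$. The constants $B$ never depend on the partition, on $\eta$, on $L$ or on the measures.

### B.1 Proof of Proposition 3.1

The set $\{\phi(x,\cdot):x\in\mathcal X\}$ is compact in $L^2(\rho)$. Along refining finite partitions that generate the Borel sets, martingale convergence therefore gives $\sup_xT(x,x)\to0$. The canonical distance of $Z_i$ is at most
$$\min\Big(\sqrt{2|x-y|^p/\varepsilon},\ 2\sup_x\sqrt{T(x,x)}\Big).$$
By Dudley's entropy bound, $Z_i$ has a continuous version and $\mathbb E\|Z_i\|_\infty^2\to0$. Fix a partition for which this is at most $\eta^2$.

The variable $(\sum_i\|Z_i\|_\infty^2)^{1/2}$ is a norm of a Gaussian vector, with mean at most $\eta\sqrt L$ and weak variance at most $\eta^2$. Gaussian concentration gives $\mathbb P(\Omega_0)\ge1-e^{-2L}$.

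Let $\lambda_l=\min_xv_l(x)>0$. Since $\sum_l\sqrt{\rho(U_l)}\,\lambda_l\ge\lambda$, Cauchy–Schwarz gives $\sum_l\lambda_l^2\ge\lambda^2$. On $\Omega_0$ we thus have
$$\frac1L\sum_i\|Z_i\|_\infty^2=\theta\sum_l\lambda_l^2\quad\text{for some }\theta<1 .$$
If $\theta=0$, use the features $v_l$. Otherwise, choose a nonnegative matrix $(\pi_{li})$ with row sums $\theta\lambda_l^2$, column sums $\|Z_i\|_\infty^2/L$ and fewer than $m+L$ nonzero entries. Any vertex of the transportation polytope will do. For each nonzero entry take the two features
$$\sqrt{\frac{\pi_{li}}2}\left(\frac{v_l}{\sqrt\theta\,\lambda_l}\pm\frac{Z_i}{\|Z_i\|_\infty}\right).$$
They are continuous and strictly positive. In the sum of their tensor squares the cross terms cancel, which leaves (4). To reach exactly $2(m+L)$ features, repeatedly replace a feature $f$ by two copies of $f/\sqrt2$. ∎

### B.2 Estimates for the exact kernel

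Let $H$ be the reproducing kernel Hilbert space of $k$ on $\mathcal X$, and let $\Phi(x)=k(x,\cdot)$.

**Lemma 3.** *(i) For every integer $j\ge0$, $k^j\preceq B(1+j)k$. In particular $\|f\xi\|_k\le B\|f\|_H\|\xi\|_k$.*

*(ii) If $\|h\|_H\le\Lambda$ and $h\ge1/\Lambda$ on $\mathcal X$, then $\|1/h\|_H$ is bounded in terms of $\Lambda$ and $(\mathcal X,\varepsilon,p)$.*

*Proof.* The spectral density $\varpi$ of $k$ is an isotropic $p$-stable density, so it lies between two positive multiples of $(1+|\omega|)^{-d-p}$ [4]. For $j\ge1$, the spectral density of $k^j$ is
$$j^{-d/p}\varpi(j^{-1/p}\omega)\le Bj\,(j^{1/p}+|\omega|)^{-d-p}\le Bj\,\varpi(\omega).$$
The same two-sided bound shows that $H$ is the restriction to $\mathcal X$ of the Sobolev space $H^{(d+p)/2}(\mathbb R^d)$, with an equivalent norm. So $1\in H$, which is the case $j=0$. The product bound follows from $(f\otimes f)\,k\preceq\|f\|_H^2k^2$.

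For (ii), extend $h$ to $\mathbb R^d$ with the same kernel norm, so that $|h|\le\Lambda$. Take a smooth $F$ with $F(0)=0$ and $F(t)=1/t$ on $[1/\Lambda,\Lambda]$. Now apply the composition estimate $\|F\circ h\|_{H^s}\le C(s,F,\|h\|_\infty)\|h\|_{H^s}$, valid for $s>0$ [3, Theorem 2.87]. ∎

Fix $\mu\ne\nu$ from now on, and write $\sigma=\nu-\mu$ and $S=S_k(\mu,\nu)$.

**Lemma 4.** *We have $\|\sigma\|_k\le B\sqrt S$. For all $s,t\in[0,1]$, the scalings of $(k,\mu_s,\mu_t)$ can be chosen so that*
$$B^{-1}\le a,b\le B,\qquad\|a\|_H,\|b\|_H\le B,\qquad\|a\sigma\|_T,\|b\sigma\|_T\le(\sqrt2+B\eta)\sqrt S .$$

*Proof.* Let $a_\mu$ be the symmetric scaling of $(k,\mu,\mu)$. Put $\alpha_\mu=a_\mu\mu$ and $h_\mu=k\alpha_\mu=1/a_\mu$, and likewise for $\nu$. Then $\|h_\mu\|_H=\|\alpha_\mu\|_k=1$. Hence $h_\mu\le1$ and $a_\mu\ge1$, and consequently $h_\mu\ge\min k$.

Evaluating (1) at $(a_\mu,a_\nu)$ gives the known bound (see [10, 22])
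$$\|h_\nu-h_\mu\|_H=\|\alpha_\nu-\alpha_\mu\|_k\le\sqrt{2S}. \tag{6}$$
Since $\sigma=h_\nu(\alpha_\nu-\alpha_\mu)+(h_\nu-h_\mu)\alpha_\mu$, Lemma 3(i) gives $\|\sigma\|_k\le B\sqrt S$. From (6) we also get $\|a_\nu-a_\mu\|_\infty\le B\sqrt S$.

The function $a_\mu\,k(a_\mu\mu_t)=1+t\,a_\mu\,k(a_\mu\sigma)$ is at least $\min k$, and is within $B\|\sigma\|_k$ of $1$ by Lemma 3(i). Lemma 1 with $a'=b'=a_\mu$ gives
$$|\log(a/a_\mu)|,\ |\log(b/a_\mu)|\le B\|\sigma\|_k\le 2B .$$
This proves the pointwise bounds. The bounds in $H$ follow from Lemma 3(ii), applied to $1/a=k(b\mu_t)$ and $1/b=k(a\mu_s)$.

Finally,
$$a\sigma=(\alpha_\nu-\alpha_\mu)+(a-a_\nu)\nu-(a-a_\mu)\mu .$$
The first term has $T$-norm at most $\sqrt{2S}$, because $T\preceq k$. The other two have total variation at most $B\sqrt S$, hence $T$-norm at most $B\eta\sqrt S$, because $T(x,x)\le\eta^2$. The same argument applies to $b$. ∎

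### B.3 Products of random features

Assume $L\ge m$, and set
$$\zeta=(Z_1,\dots,Z_L)/\sqrt L,\qquad\Psi=\Phi\oplus\zeta,\qquad\Delta(x,y)=(\hat k-k)(x,y)=\langle\zeta(x),\zeta(y)\rangle-T(x,y).$$
With Hilbert tensor norms, define
$$M_j=\Big\|\int\Psi^{\otimes j}\,d\sigma\Big\|,\qquad M_j(y)=\Big\|\int\Delta(x,y)\,\Psi(x)^{\otimes j}\,d\sigma(x)\Big\| .$$
For a function $f$, let $[f]$ be the least norm of a vector $F$ with $f=\langle F,\Psi(\cdot)\rangle$. Clearly $[f]\le\|f\|_H$. On $\Omega_0$ we have $|\zeta|\le3\eta$, and we always have $\|T(\cdot,y)\|_H\le\sqrt{T(y,y)}\le\eta$. So on $\Omega_0$,
$$[\Delta(\cdot,y)]\le4\eta,\qquad\|\Delta\|_\infty\le10\eta^2. \tag{7}$$
Since $\hat k\preceq\langle\Psi(\cdot),\Psi(\cdot)\rangle$, contracting tensors gives
$$\|f_1\cdots f_j\,\sigma\|_{\hat k}\le M_{j+1}\prod_i[f_i],\qquad\|\Delta(\cdot,y)f_1\cdots f_j\,\sigma\|_{\hat k}\le M_{j+1}(y)\prod_i[f_i]. \tag{8}$$
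These inequalities hold for each outcome, so the $f_i$ may depend on the sketch.

**Lemma 5.** *For a suitable $B$, the event*
$$\Omega=\Omega_0\cap\{M_j\le B^j\|\sigma\|_k\text{ for all }j\ge1\}$$
*has probability at least $1-4e^{-L}$.*

*Proof.* *Reduction to covariance $k$.* Let $\Xi$ be an independent standard Gaussian $L\times m$ matrix, let $v=(v_1,\dots,v_m)$, and put $\gamma=\zeta+\Xi v/\sqrt L$. The coordinates of $G=\sqrt L\,\gamma$ are independent Gaussian processes with covariance $k$.

With probability at least $1-2e^{-2L}$, both $\Omega_0$ and $\|\Xi\|_{\mathrm{op}}\le4\sqrt L$ hold. Since $\sum_lv_l\otimes v_l\preceq k$, the vector $v(x)$ is the image of $\Phi(x)$ under a fixed contraction. On this event, therefore, $|\gamma|\le7$, and $\Psi$ is the image of $\Phi\oplus\gamma$ under a linear map of norm at most $5$. Thus $M_j\le5^j\tilde M_j$, where
$$\tilde M_j^2=\iint\big(k(x,y)+\langle\gamma(x),\gamma(y)\rangle\big)^j\,d\sigma(x)\,d\sigma(y).$$

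*Degrees $j\le L$.* Let $q=\lceil L/j\rceil$, so that $L\le jq\le2L$. Write $\tilde M_j^{2q}$ as an integral over points $x_1,\dots,x_{2q}$. By Wick's formula and $k(x,x)=1$, the expected integrand is a polynomial in the $k(x_l,x_{l'})$, $l<l'$, with nonnegative coefficients. In each monomial, the point $x_l$ occurs in $d_l\le j$ factors.

The coefficients are the same for every covariance with unit diagonal. Their sum is obtained by taking the constant covariance $1$, and equals
$$\mathbb E\,(1+\chi_L^2/L)^{jq}\le6^{jq}.$$
Here we used Minkowski's inequality and $\mathbb E(\chi_L^2/L)^n=\prod_{i<n}(1+2i/L)$.

The integral of a monomial against $\sigma^{\otimes2q}$ is a complete contraction of the tensors $\int\Phi^{\otimes d_l}d\sigma$, in which no tensor is contracted with itself. Merge two tensors at a time along all their shared indices, and apply Cauchy–Schwarz at each step. With Lemma 3(i), this bounds the absolute value of the integral by
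$$\prod_l\|\sigma\|_{k^{d_l}}\le\big(B(1+j)\|\sigma\|_k^2\big)^q .$$
Hence $\|\tilde M_j\|_{(2q)}\le B^j\|\sigma\|_k$. Markov's inequality gives $\mathbb P(\tilde M_j>(eB)^j\|\sigma\|_k)\le e^{-2jq}\le e^{-2L}$. The sum of these probabilities over $j\le L$ is at most $e^{-L}$.

*Degrees $j>L$.* Replace $\gamma$ by its projection $\bar\gamma$ onto the ball of radius $7$, and call the resulting quantity $\bar M_j$. It equals $\tilde M_j$ on the event above.

For $0\le i\le j$, write $\bar\gamma^{\otimes i}=F(G)$. The map $F$ is bounded by $7^j$ and is $j7^j/\sqrt L$-Lipschitz on $\mathbb R^L$. Its Hermite expansion gives $\mathbb E\langle F(G(x)),F(G(y))\rangle=\sum_nc_nk(x,y)^n$, where $c_n\ge0$ and
$$\sum_nc_n=\mathbb E\|F\|^2\le49^j,\qquad\sum_nnc_n=\sum_{l\le L}\mathbb E\|\partial_lF\|^2\le j^249^j .$$
By Lemma 3(i), the $i$-th term of the binomial expansion of $\bar M_j^2$ has expectation
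$$\binom ji\sum_nc_n\|\sigma\|^2_{k^{n+j-i}}\le\binom ji\,B(1+j+j^2)\,49^j\,\|\sigma\|_k^2 .$$
So $\|\bar M_j\|_{(2)}\le B^j\|\sigma\|_k$, and $\mathbb P(\bar M_j>(eB)^j\|\sigma\|_k)\le e^{-2j}$. The sum over $j>L$ is at most $e^{-L}$. ∎

The next lemma shows that one centered factor $\Delta$ provides the Monte Carlo rate. We use Bernstein's inequality in the following form: for deterministic $\xi,\xi'$ and $2\le q\le L$,
$$\big\|\langle\xi,\xi'\rangle_\Delta\big\|_{(q)}\le C\sqrt{q/L}\,\|\xi\|_T\|\xi'\|_T,\qquad\|\chi_L^2/L-1\|_{(q)}\le C\sqrt{q/L}. \tag{9}$$

**Lemma 6.** *For $y\in\mathcal X$, $j\ge1$ and $2\le q\le L$,*
$$\|\mathbf 1_\Omega M_j(y)\|_{(q)}\le B^j\,\eta\,\sqrt{q/L}\;\|\sigma\|_k .$$

*Proof.* If $T(y,y)=0$, then $\Delta(\cdot,y)=0$. Otherwise let
$$Y=(Z_i(y))_{i\le L}\big/\sqrt{T(y,y)},\qquad f=T(\cdot,y)\big/\sqrt{T(y,y)} .$$
Then $Y$ is a standard Gaussian vector and $\|f\|_H\le1$. Moreover $\zeta=fY/\sqrt L+\zeta'$, where $\zeta'$ is independent of $Y$, and
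$$\Delta(x,y)=\sqrt{T(y,y)}\,\Big[\Big(\frac{|Y|^2}L-1\Big)f(x)+\frac{\langle Y,\zeta'(x)\rangle}{\sqrt L}\Big].$$

The event $E=\{|Y|\le3\sqrt L\}$ has probability at least $1-e^{-2L}$. On $\Omega\setminus E$, (7) gives $M_j(y)\le4\eta M_{j+1}$. This part obeys the claimed bound, because $e^{-2L/q}\le\sqrt{q/L}$.

On $E$, the maps $\Psi$ and $\Psi'=\Phi\oplus\zeta'$ are images of each other under linear maps of norm at most $4$. Hence
$$M_j(y)\le\eta\,\Big|\frac{|Y|^2}L-1\Big|\,M_{j+1}+\frac{4^j\eta}{\sqrt L}\,\Big\|\int\langle Y,\zeta'\rangle\,\Psi'^{\otimes j}\,d\sigma\Big\| .$$
On $\Omega$, the first term is controlled by (9). For the second, put $M'=\|\int\Psi'^{\otimes(j+1)}d\sigma\|$. The event $\Omega\cap E$ is contained in $\{M'\le(4B)^{j+1}\|\sigma\|_k\}$, which depends only on $\zeta'$. Given $\zeta'$, the last integral is a centered Gaussian vector whose norm has second moment at most $M'^2$. Its conditional $L^q$ norm is therefore at most $\sqrt q\,M'$, and the claim follows. ∎

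### B.4 Proof of Theorem 3.1

We take $\eta$ small in terms of $(\mathcal X,\varepsilon,p)$ only, so that finitely many conditions of the form $B\eta\le1/2$ hold. Proposition 3.1 then fixes the partition and $m$. Let $L\ge m$ and $2\le q\le L$.

We first need a uniform bound on $\Delta$. By [16, Corollary 2], the sample covariance of $L$ copies of a centered Gaussian vector $Z$ in a separable Banach space has operator-norm error at most $C\,\mathbb E\|Z\|^2(\sqrt{t/L}+t/L)$, with probability at least $1-e^{-t}$, for every $t\ge1$. Applying this in the space of continuous functions on $\mathcal X$ and integrating the tail gives
$$\big\|\,\|\Delta\|_\infty\big\|_{(q)}\le C\eta^2\sqrt{q/L}. \tag{10}$$

Fix $P=\mu_s$ and $Q=\mu_t$. Let $a,b$ be the deterministic scalings of Lemma 4, and mark the objects associated with $\hat k$ by hats. We work on $\Omega$. By (7), $\hat k$ takes values in $[\frac12\min k,2]$. Lemma 1 with $(a',b')=(a,b)$ provides scalings with
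$$\|\hat a-a\|_\infty+\|\hat b-b\|_\infty\le B\|\Delta\|_\infty. \tag{11}$$
It follows that $\|\hat K-K\|\le B\|\Delta\|_\infty$. By (5), $\|R\|,\|\hat R\|\le B$ and $\|\hat R-R\|\le B\|\Delta\|_\infty$.

*Step 1: the scalings, tested against $\sigma$.* By (2),
$$f:=\frac1{\hat a}-\frac1a=k\big((\hat b-b)Q\big)+\int\Delta(\cdot,y)\,\hat b(y)\,dQ(y). \tag{12}$$
The first term has $H$-norm at most $B\|\Delta\|_\infty$. With (7) and (11), this gives $[f]\le B\eta$ and $\|af\|_\infty\le1/2$. Therefore
$$\hat a-a=\sum_{j\ge1}(-1)^ja^{j+1}f^j .$$
In each term, expand one factor $f$ by (12) and apply (8), using $[a]\le B$. We obtain
$$\|(\hat a-a)\sigma\|_{\hat k}\le\sum_{j\ge1}B^j\eta^{j-1}\Big(\|\Delta\|_\infty M_{2j+2}+\int M_{2j+1}(y)\,dQ(y)\Big).$$
By Lemmas 5 and 6, (10) and Minkowski's inequality, the $L^q$ norms of the terms on $\Omega$ are dominated by a geometric series with ratio $B\eta$. Hence
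$$\big\|\mathbf 1_\Omega\|(\hat a-a)\sigma\|_{\hat k}\big\|_{(q)}\le B\eta\sqrt{q/L}\,\|\sigma\|_k. \tag{13}$$
Applying (8) directly to $\hat a=\sum_{j\ge0}(-1)^ja^{j+1}f^j$ also gives, everywhere on $\Omega$,
$$\|a\sigma\|_{\hat k}+\|\hat a\sigma\|_{\hat k}\le B\|\sigma\|_k. \tag{14}$$
Both (13) and (14) hold for $b$ as well.

*Step 2: the quadratic form.* We have
$$\langle\hat a\sigma,\hat b\sigma\rangle_{\hat k}-\langle a\sigma,b\sigma\rangle_k=\langle a\sigma,b\sigma\rangle_\Delta+\langle(\hat a-a)\sigma,\hat b\sigma\rangle_{\hat k}+\langle a\sigma,(\hat b-b)\sigma\rangle_{\hat k},$$
$$\hat\psi-\psi=(\hat a-a)\,k(b\sigma)+\hat a\,\Delta(b\sigma)+\hat a\,\hat k\big((\hat b-b)\sigma\big),$$
and a symmetric identity for $\psi'$. Note that $|g\xi(x)|\le\sqrt{g(x,x)}\,\|\xi\|_g$ for every PSD kernel $g$. By (14) and Lemma 3(i), the functions $\psi,\psi',\hat\psi,\hat\psi'$ are thus bounded by $B\|\sigma\|_k$. On $\Omega$ we obtain
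$$\big|\Gamma_{\hat k}(P,Q;\sigma)-\Gamma_k(P,Q;\sigma)\big|\le|\langle a\sigma,b\sigma\rangle_\Delta|+B\|\sigma\|_k\,\mathcal E,$$
where
$$\mathcal E=\|(\hat a-a)\sigma\|_{\hat k}+\|(\hat b-b)\sigma\|_{\hat k}+\|\Delta\|_\infty\|\sigma\|_k+\|\Delta(b\sigma)\|_{L^2(P)}+\|\Delta(a\sigma)\|_{L^2(Q)} .$$
Each term of $\mathbf 1_\Omega\mathcal E$ has $L^q$ norm at most $B\eta\sqrt{q/L}\,\sqrt S$. For the first three this follows from (13), (10) and Lemma 4. For the last two, use (9) with $\xi=\delta_x$, Lemma 4 and Minkowski's inequality.

By (9) and Lemma 4, the leading term $\langle a\sigma,b\sigma\rangle_\Delta$ has $L^q$ norm at most $C(\sqrt2+B\eta)^2\sqrt{q/L}\,S$.

*Step 3: conclusion.* Every constant $B$ in these bounds is multiplied by $\eta$, and $\Omega$ does not depend on $(s,t)$. Lemma 2 and Minkowski's inequality therefore give
$$\big\|\mathbf 1_\Omega\big(S_{\hat k}(\mu,\nu)-S\big)\big\|_{(q)}\le C_1\sqrt{q/L}\;S$$
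with an absolute constant $C_1\ge1$.

Take $q=\log(5/\tau)$ and $L=\max\big(m,\lceil(eC_1)^2q/\delta^2\rceil\big)$. Let $\varphi$ be the map of Proposition 3.1 on $\Omega_0$, and any constant positive map elsewhere. Its law does not depend on $\mu,\nu$. By Markov's inequality and Lemma 5, (3) fails with probability at most $e^{-q}+4e^{-L}\le\tau$. Finally,
$$r=2(m+L)\le4m+C\delta^{-2}\log(1/\tau),$$
so we can take $r_0=4m$. ∎

## C The squared Euclidean cost

### C.1 A rigidity lemma

Parametrize a short segment of $\mathcal X$ by $[0,1]$, so that $k(x,y)=e^{-\beta(x-y)^2}$ with $0<\beta\le1/2$. Let $X_n=\{0,\frac1n,\dots,1\}$. For $1\le j\le n$, let $\sigma_j$ be the zero-mass measure that computes the divided difference at $0,\frac1n,\dots,\frac jn$.

Given a normalized $r$-admissible kernel $g$, call $y\in X_n$ *tame* if
$$\Gamma_g^y(\sigma_j)\le n^2\,\Gamma_k^y(\sigma_j)\qquad\text{for all }1\le j\le n .$$

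**Lemma 7.** *There is an absolute constant $C$ such that the following holds for $n\ge C$, with $\theta_n=Cr^5n^{-1/6}$.*

*(i) Among any $r+1$ tame points, two distinct ones satisfy $-\log g(y,y')\le\theta_n$.*

*(ii) Let $\mathcal Y$ be a set of more than $2r$ tame points at mutual distances at least $1/J$. Then $-\log g(y,y')\le CJ^2\theta_n$ for all $y,y'\in\mathcal Y$.*

*Proof.* *Step 1: growth of the interpolants.* A direct computation gives
$$\Gamma_k^y(\sigma_j)=\iint e^{2\beta(x-y)(x'-y)}\,d\sigma_j(x)\,d\sigma_j(x') .$$
By the Hermite–Genocchi formula, this is a weighted average over $[0,1]^2$ of the derivative $(j!)^{-2}\partial_x^j\partial_{x'}^j$ of the integrand. Cauchy's estimate on circles of radius $\sqrt j$ gives
$$\Gamma_k^y(\sigma_j)\le j^{-j}e^{(1+\sqrt j)^2}\le e^{4j}/j!\,.$$

Let $y,y'$ be tame. Let $F_{y',y}$ be the polynomial of degree at most $n$ that interpolates $g(\cdot,y')/g(\cdot,y)$ on $X_n$. By Cauchy–Schwarz, its divided differences satisfy
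$$\Big|\int F_{y',y}\,d\sigma_j\Big|=\big|\langle\delta_{y'},\sigma_j/g(\cdot,y)\rangle_g\big|\le\Gamma_g^y(\sigma_j)^{1/2}\le ne^{2j}/\sqrt{j!}\,.$$
Newton's formula then bounds $|F_{y',y}(z)-F_{y',y}(0)|$ by $n\sum_j(e^2(1+|z|))^j/\sqrt{j!}$. We have $\sum_jt^j/\sqrt{j!}\le\sqrt2\,e^{t^2}$ and $0<F_{y',y}(y)\le1$. So, for an absolute constant $C_0$,
$$|F_{y',y}(z)|\le n\,e^{C_0(1+|z|^2)}\qquad(z\in\mathbb C). \tag{15}$$

*Step 2: absence of zeros.* Let $R_n=\sqrt{n/(2C_0)}$, which is at least $10$ for large $n$. The polynomial $F_{y',y}F_{y,y'}-1$ vanishes on $X_n$. On $|z|=R_n$ it is at most $2n^2e^{2C_0+n}$ in modulus. Divide it by $\prod_{x\in X_n}(z-x)$ and apply the maximum principle. For $|z|\le R_n/10$ and large $n$, this gives
$$|F_{y',y}(z)F_{y,y'}(z)-1|\le2n^2e^{2C_0+n}(2/9)^{n+1}\le\tfrac12 .$$
On this disc we can therefore write $F_{y',y}=e^\ell$, with $\ell$ holomorphic and real on the real axis. Applying (15) to both factors gives $|\operatorname{Re}\ell|\le Cn$. So the Taylor coefficient of $\ell$ of order $j\ge1$ is at most $Cn(10/R_n)^j$ in modulus. If $\ell^{(2)}$ denotes the Taylor polynomial of degree two, then
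$$|\ell(z)-\ell^{(2)}(z)|\le C|z|^3/\sqrt n\qquad(|z|\le R_n/20). \tag{16}$$

*Step 3: linear dependence.* Fix a tame point $y_0$, and write $F_{y,y_0}=e^{\ell_y}$ for each tame $y$. On $X_n$,
$$\ell_y-\ell_{y'}=\log g(\cdot,y)-\log g(\cdot,y'). \tag{17}$$
Define the pseudometric $\mathsf d(y,y')=\operatorname{osc}_{[0,1]}(\ell_y-\ell_{y'})$. Evaluating (17) at $y$ and $y'$ gives $\mathsf d(y,y')\ge-2\log g(y,y')$.

Interpolation is linear, so the polynomials $F_{y,y_0}$ span a space of dimension at most $r$. Any $r+1$ tame points thus give a nontrivial real relation $\sum_yc_ye^{\ell_y}=0$. At each point of $I=[-n^{1/6},n^{1/6}]$, the largest term in absolute value is at most $r$ times the second largest. There are at most $r^2$ unordered pairs of indices. By (16), some pair $y\ne y'$ with $c_yc_{y'}\neq0$ therefore satisfies
$$\Big|\ell_y^{(2)}-\ell_{y'}^{(2)}+\log|c_y/c_{y'}|\Big|\le\log r+C\le Cr$$
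on a subset of $I$ of measure at least $2n^{1/6}/r^2$.

This subset contains three points at mutual distances at least $n^{1/6}/(2r^2)$. Lagrange interpolation at these points bounds the linear and quadratic coefficients of $\ell_y^{(2)}-\ell_{y'}^{(2)}$ by $Cr^5n^{-1/6}$. Using (16) on $[0,1]$, we get $\mathsf d(y,y')\le\theta_n$. This proves (i).

*Step 4: propagation.* By Step 3, a maximal subset of $\mathcal Y$ with mutual $\mathsf d$-distances greater than $\theta_n$ has at most $r$ elements. Since $|\mathcal Y|>2r$, there are three distinct points $y_1,y_2,y_3\in\mathcal Y$ at mutual $\mathsf d$-distances at most $2\theta_n$.

Take any $y,y'\in\mathcal Y$ and put $f=\ell_y-\ell_{y'}$. By (17) and the symmetry of $g$,
$$|f(y_i)-f(y_j)|=\big|(\ell_{y_i}-\ell_{y_j})(y)-(\ell_{y_i}-\ell_{y_j})(y')\big|\le2\theta_n .$$
By (16), $f$ is within $C/\sqrt n$ of a quadratic polynomial on $[0,1]$. Lagrange interpolation at $y_1,y_2,y_3$ gives $\mathsf d(y,y')=\operatorname{osc}_{[0,1]}f\le CJ^2\theta_n$. This proves (ii). ∎

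### C.2 Proof of Theorem 3.2

Normalizing a kernel changes neither its rank nor its divergence, so we assume that all kernels are normalized.

(i) Choose a multiple $n$ of $r$ with $n\ge C$, $n^2\ge2D$ and $\theta_n<\beta/(Dr^2)$. This is possible with $n\le BD^6r^{42}$. Let $\alpha_j^+$ and $\alpha_j^-$ be the positive and negative parts of $\sigma_j$, rescaled to have mass one. The family consists of the Dirac masses of $X_n$ and the measures
$$(1-t)\delta_y+t\alpha_j^\pm,\qquad y\in\{0,\tfrac1r,\dots,1\},\quad1\le j\le n .$$
It has at most $n+1+2n(r+1)\le BD^6r^{43}$ members.

A kernel with distortion $D$ on the Dirac masses takes values in $[e^{-D},1]$ on $X_n$. Since $\Gamma_k^y(\sigma_j)>0$, the uniformity in Proposition 3.2 lets us fix $t>0$, independently of $g$, so that distortion $D$ on the family implies $\Gamma_g^y(\sigma_j)\le2D\,\Gamma_k^y(\sigma_j)$ for all these $y$ and $j$.

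The $r+1$ points $0,\frac1r,\dots,1$ are then tame. By Lemma 7(i), two of them satisfy
$$S_g(\delta_y,\delta_{y'})\le\theta_n<\frac{\beta}{Dr^2}\le\frac{S_k(\delta_y,\delta_{y'})}D,$$
which contradicts the distortion bound.

(ii) Suppose that a random $r$-admissible kernel has distortion $D$ on every pair with probability at least $2/3$. Put $J=20r$, and let $n\to\infty$ along multiples of $J$. Let $\mathcal Y$ be the random set of tame points in $\{\frac1J,\frac2J,\dots,1\}$.

Fix one of these $J$ points $y$. The form $\Gamma_k^y$ makes the zero-mass measures on $X_n$ a Euclidean space of dimension $n$. Draw $\sigma$ uniformly from its unit sphere, independently of $g$. By (F),
$$\mathbb P\big(\Gamma_g^y(\sigma)\le D\big)\ge\tfrac23 .$$
If $y$ is not tame, $\Gamma_g^y$ has an eigenvalue larger than $n^2$. The inequality $\Gamma_g^y(\sigma)\le D$ then forces the corresponding coordinate of $\sigma$ to be at most $\sqrt D/n$ in absolute value. This has conditional probability at most $C\sqrt{D/n}$. Hence $y$ is tame with probability at least $2/3-o(1)$, and Jensen's inequality gives
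$$\mathbb E|\mathcal Y|^2\ge\big(\tfrac49-o(1)\big)J^2 .$$

Let $A$ be the number of ordered pairs of distinct points among the $J$ for which $S_g(\delta_y,\delta_{y'})<S_k(\delta_y,\delta_{y'})/D$. By hypothesis, $\mathbb EA\le J^2/3$.

For large $n$ we have $CJ^2\theta_n<\beta/(DJ^2)$. If $|\mathcal Y|>2r$, Lemma 7(ii) then shows that $A$ counts every ordered pair of distinct points of $\mathcal Y$. In all cases, therefore, $A\ge|\mathcal Y|^2-J-4r^2$. Taking expectations and letting $n\to\infty$ gives $J^2/9\le J+4r^2$, which is false for $J=20r$. ∎
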